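# The Growth Rate of the Partition Function for Rapidly Mixing Heavy-Tailed Data: Almost Sure Convergence and Classification of Limits

Claude

*Autonomous unpublished manuscript*

**Summary.** The partition function $S_q(n,t)$ averages the $q$-th absolute powers of sums over blocks of length $t$. We study $\ln S_q(n,n^s)/\ln n$ for stationary data with tail index $\alpha$, centred if $\alpha>1$, whose strong mixing coefficients decay faster than every power.

The known formula for the limit in probability can fail in this class, even for 1-dependent data. We give a necessary and sufficient condition for it. Under this condition the convergence is almost sure, and uniform for bounded $q$ and for $s$ bounded away from 1. We also find all other possible limit functions and the almost sure upper limit.

Multiplying the data by independent random signs always restores the formula. Our condition is no longer sufficient if only a fixed polynomial mixing rate is assumed.

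## 1. Introduction

The partition function is a standard tool for measuring how the moments of a process change with the time scale. Heavy tails affect its growth. This can produce spurious evidence of multifractality, but it can also be used to estimate the tail index.

Extending a special case due to Sly (2005), Grahovac, Jia, Leonenko and Taufer (2015, Theorem 1) gave a formula for the rate of growth in probability. It is stated for all stationary sequences with regularly varying tails and exponential strong mixing, centred when the index exceeds 1. We refer to the arXiv version of that paper as GJLT. Grahovac and Leonenko (2014) applied the formula to the detection of multifractality, and Grahovac, Leonenko and Taqqu (2015) obtained an analogue for linear fractional stable motion. Zamparo (2017) proved almost sure scaling laws for the empirical moments of self-similar Lévy processes.

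In Section 2 we treat the mixing case under weaker assumptions than those of GJLT. Large observations may cancel each other, and then the formula can fail. The correct rate involves a second tail index, that of the jumps which survive cancellation. We characterize when the limit in probability exists and list the possible limits. We also show that the formula of GJLT holds exactly when the convergence is almost sure.

Cancellation within clusters of extremes is familiar from stable limit theory (Davis and Hsing, 1995). Large deviations of dependent heavy-tailed sums were studied by Gantert (2000) for non-negative variables, and by Mikosch and Wintenberger (2013) under joint regular variation. The limiting constant in the latter work vanishes when clusters cancel. Our main tool is a two-sided estimate for the quantiles of partial sums. It has only logarithmic accuracy, but it covers cancellation and needs no joint regular variation.

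Section 3 gives sufficient conditions and an application to scaling functions. Section 4 contains examples and Section 5 a short discussion. The proofs are in Section 6.

## 2. The partition function

Let $X_j$, $j\in\mathbb Z$, be strictly stationary. Write $T(i,j)=X_{i+1}+\dots+X_j$ and $T_t=T(0,t)$. For $q>0$ and $1\le t\le n$, the partition function and its empirical rate of growth are

$$S_q(n,t)=\frac1{\lfloor n/t\rfloor}\sum_{i=1}^{\lfloor n/t\rfloor}\big|T\big((i-1)\lfloor t\rfloor,i\lfloor t\rfloor\big)\big|^q,\qquad \hat R_n(q,s)=\frac{\ln S_q(n,n^s)}{\ln n}.\tag{1}$$

Let $a(k)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over $A\in\sigma(X_j,j\le0)$ and $B\in\sigma(X_j,j\ge k)$. We assume:

**(A1)** $a(k)=O(k^{-r})$ for every $r>0$.

**(A2)** $P(|X_0|>x)=x^{-\alpha+o(1)}$ as $x\to\infty$ for some $\alpha\in(0,\infty)$, and $EX_0=0$ if $\alpha>1$.

Exponential mixing implies (A1), and regular variation implies the tail condition in (A2). The limit given in GJLT can be written as

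$$R_\alpha(q,s)=\max\Big\{\frac{sq}{\min(\alpha,2)},\ s+\frac q\alpha-1\Big\}.\tag{2}$$

To measure the jumps that are not cancelled, fix any non-decreasing sequence of integers $g_N$ such that

$$\ln^2N\le g_N=N^{o(1)},\qquad a(g_N)=O(N^{-r})\ \text{ for every }r,\tag{3}$$

and put $m_N=3g_N^3$. Such a sequence exists: for each $j$ we have $a(\lceil N^{1/j}\rceil)\le N^{-j}$ for large $N$, and we may let $j$ grow slowly. Under exponential mixing, $g_N=\lceil\ln^2N\rceil$ will do. Define

$$D_m=\min\{|T(i,j)|:\ 0\le i\le m,\ 2m\le j\le3m\}.$$

Thus $D_m$ is large when the path of partial sums moves to a new level and does not come back quickly. For a random variable $Y$ and $v\ge1$, let $Q(Y,v)=\inf\{x\ge1:P(|Y|>x)\le1/v\}$. Set

$$u(v)=Q(X_0,v),\qquad b(t)=\max_{1\le j\le t}Q(T_j,100),\qquad c(N)=Q(D_{m_N},N).$$

**Definition 1.** The *persistent tail index* $\gamma$ and the *growth index* $H$ are given by

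$$\frac1\gamma=\limsup_{N\to\infty}\frac{\ln c(N)}{\ln N},\qquad H=\limsup_{t\to\infty}\frac{\ln b(t)}{\ln t},\tag{4}$$

with $1/0=\infty$. The sequence is *regular* if $\ln c(N)/\ln N$ converges or if $\gamma\ge\alpha+1/H$.

Since $u(v)=v^{1/\alpha+o(1)}$ and $c(N)\le m_Nu(m_NN)$, we always have $\alpha\le\gamma\le\infty$.

**Theorem 1.** *Suppose that (A1) and (A2) hold.*

*(a) We have $H=1/\min(\gamma,2)$, with two exceptions:*

- *$b$ is bounded, in which case $H=0$ and $\gamma=\infty$;*
- *$\alpha\le1<\gamma$ and $T_t/t$ tends in probability to a non-zero constant, in which case $H=1$.*

*(b) $\hat R_n(q,s)$ converges in probability for all $q>0$ and $s\in(0,1)$ if and only if the sequence is regular. The limit is then*

$$R(q,s)=\max\Big\{Hsq,\ \ s+\frac q\gamma-1,\ \ (1-s)\Big(\frac q\alpha-1\Big)\Big\},\tag{5}$$

*and $\liminf_n\hat R_n(q,s)=R(q,s)$ almost surely.*

*(c) Whether or not the sequence is regular, for all $q>0$ and $s\in(0,1)$,*

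$$\limsup_{n\to\infty}\hat R_n(q,s)=\max\Big\{Hsq,\ s+\frac q\alpha-1\Big\}\quad\text{almost surely.}\tag{6}$$

Every triple $(\alpha,\gamma,H)$ with $\gamma\ge\alpha$ that is allowed by (a) occurs for a regular 1-dependent sequence (Example 1). Hence (5) is the exact list of limit functions. The next theorem singles out $R_\alpha$ among them.

**Theorem 2.** *Under (A1) and (A2) the following are equivalent.*

*(i) $\ln c(N)/\ln N\to1/\alpha$.*

*(ii) Almost surely, for every $s_0\in(0,1)$,*

$$\sup_{q>0}\ \sup_{0\le s\le s_0}\frac{|\hat R_n(q,s)-R_\alpha(q,s)|}{1+q}\to0.\tag{7}$$

*(iii) $\hat R_n(q,s)$ converges almost surely for at least one pair $q>\alpha$, $s\in(0,1)$ with $s+q/\alpha-1>sq/2$.*

*(iv) $\hat R_n(q,s)\to R_\alpha(q,s)$ in probability for at least one such pair.*

In particular, (i) does not depend on the choice of $g_N$.

The three terms of (5) correspond to three kinds of blocks. A typical block sum has size $n^{Hs}$. One of the $n^{1-s}$ blocks contains the largest persistent jump, of size $n^{1/\gamma}$. Finally, a cluster that cancels is visible only when a block boundary splits it, and the largest split cluster has size $n^{(1-s)/\alpha}$. As $n$ varies the boundaries move, and from time to time one of them splits a cluster of size close to $n^{1/\alpha}$. This accounts for the difference between (5) and (6).

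**Remark 1.** Condition (i) does not follow from the assumptions of GJLT, and Example 1 shows that their Theorem 1 needs it. The lower bound in their proof applies a moment inequality to a block sum from which the largest observation has been removed. The position of that observation is random, and its neighbours may cancel it.

## 3. Applications in heavy tail inference

### 3.1. Sufficient conditions

**Theorem 3.** *Under (A1) and (A2), the convergence (7) holds almost surely in each of the following cases.*

*(a) $P(X_0<-x)=O(x^{-\beta})$ for some $\beta>\alpha$.*

*(b) $X_j=\phi X_{j-1}+\xi_j$, where $|\phi|<1$ and the $\xi_j$ are i.i.d.*

*(c) $X_j=\varepsilon_jY_j$, where the $\varepsilon_j$ are i.i.d. fair signs independent of $(Y_j)$.*

Case (a) covers data bounded from below, such as centred insurance claims. Case (b) covers i.i.d. data and sampled Ornstein–Uhlenbeck type processes. Case (c) covers volatility models with symmetric noise.

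### 3.2. Scaling function

The empirical scaling function $\hat\tau_{K,n}(q)$ of GJLT is the least squares slope of $\hat R_n(q,i/K)$ against $i/K$, $1\le i<K$. For a regular sequence, Theorem 1 and convergence of Riemann sums give

$$\lim_{K\to\infty}\operatorname*{plim}_{n\to\infty}\hat\tau_{K,n}(q)=12\int_0^1\big(s-\tfrac12\big)R(q,s)\,ds.$$

For $q\le\alpha$ this equals $Hq$. So the initial slope need not reflect $\alpha$, and it can equal $1/2$ for data with infinite variance. Randomization removes this difficulty.

**Theorem 4.** *Suppose that (A1) and the tail condition in (A2) hold; no centring is required. Compute $\hat R_n$ and $\hat\tau_{K,n}$ from $\varepsilon_jX_j$, where the $\varepsilon_j$ are i.i.d. fair signs independent of the data. Then almost surely (7) holds and, for all $q>0$,*

$$\lim_{K\to\infty}\lim_{n\to\infty}\hat\tau_{K,n}(q)=12\int_0^1\big(s-\tfrac12\big)R_\alpha(q,s)\,ds.$$

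The right-hand side is the function on which the graphical and estimation methods of GJLT are based.

## 4. Examples

In this section the $Z_j$ are i.i.d. and symmetric, with $P(|Z_0|>x)=x^{-\alpha}$ for $x\ge1$.

### 4.1. Example 1 – a random walk observed with noise

Let $X_j=W_j+Z_j-Z_{j-1}$, where the $W_j$ are i.i.d. and independent of $(Z_j)$. Take $W_0$ symmetric Pareto with index $\gamma_0\ge\alpha$, or a fair sign if $\gamma_0=\infty$. The sequence is 1-dependent and has regularly varying tails of index $\alpha$.

Except with probability at most $2^{-m}$, each of $[0,m]$ and $[2m,3m]$ contains an index $j$ with $|Z_j|\le2^{1/\alpha}$. On that event $D_m\le\sum_{j=1}^{3m}|W_j|+2^{1+1/\alpha}$. On the other hand,

$$D_m\ge|W_{2m}|-\sum_{1\le j\le3m,\ j\ne2m}|W_j|-2\max_{0\le j\le3m}|Z_j|.$$

The subtracted terms are independent of $W_{2m}$, and for $m=m_N$ they are at most $N^{o(1)}$ with probability at least $1/2$. Hence $c(N)=N^{1/\gamma_0+o(1)}$. The sequence is regular, with $\gamma=\gamma_0$ and $H=1/\min(\gamma_0,2)$.

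The same bounds apply to the two exceptions in Theorem 1(a). The first is obtained with $W_j=0$. The second is obtained by adding 1 to $W_j$ when $\alpha\le1<\gamma_0$.

If $W_j=0$, then $ES_q(n,t)=E|Z_1-Z_0|^q<\infty$ for $q<\alpha$, so the failure of (2) can be seen directly. A positive asymptotic variance does not prevent failure. For $\alpha=3$, $\gamma_0=\infty$, $q=6$ and $s=1/4$, the limit in probability is $3/4$, whereas $R_\alpha(q,s)$ and the almost sure upper limit equal $5/4$.

### 4.2. Example 2 – polynomial mixing

Fix any $\alpha,\theta>0$. We show that Theorem 2 is false if (A1) is replaced by $a(k)=O(k^{-\theta})$. Let $\ell_j=\lceil|Z_j|^{\alpha/(\theta+1)}\rceil$, so that $P(\ell_0\ge k)=O(k^{-\theta-1})$. Put

$$Y_j=\sum_{i\le j}Z_i\mathbf 1(i+\ell_i>j),\qquad X_j=Y_j-Y_{j-1}=Z_j-\sum_{k\ge1}Z_{j-k}\mathbf 1(\ell_{j-k}=k).$$

The number of non-zero terms in the last sum is a sum of independent indicators with total mean 1, so it has exponential moments. The probability that one of these terms exceeds $x$ in modulus is at most $x^{-\alpha}$. The sum is symmetric and independent of $Z_j$. Therefore (A2) holds.

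Unless $i+\ell_i\ge k$ for some $i\le0$, the variables $X_j$, $j\ge k$, agree with fixed functions of $(Z_i)_{i\ge1}$. Hence $a(k)\le2\sum_{r\ge k}P(\ell_0\ge r)=O(k^{-\theta})$.

Let $m=N^{o(1)}$ and $0<\kappa<1/\alpha$. If $|Z_{2m}|>N^\kappa$ and $N$ is large, then $Z_{2m}$ is not cancelled by time $3m$. The total absolute contribution of the other $Z_i$ to $X_1,\dots,X_{3m}$ is independent of $Z_{2m}$ and is $o_P(N^\kappa)$. So $c(N)\ge N^\kappa/2$ for large $N$, and (i) holds for every choice of $m_N=N^{o(1)}$.

However, $T_t=Y_t-Y_0$, and $E|Y_0|^q\le E(|Z_0|^q\ell_0)<\infty$ for small $q$. For such $q$ the expectation $ES_q(n,n^s)$ is bounded, and (ii) fails.

## 5. Summary and discussion

For rapidly mixing heavy-tailed data, the limiting rate of growth of the partition function is determined by $\alpha$ and the persistent index $\gamma$, apart from two degenerate cases. The convergence is almost sure for all $q$ and $s$ exactly when persistent jumps have the same tail exponent as the observations, and random signs always bring this about.

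Our results are on the logarithmic scale. We have not addressed distributional limits of $S_q$, or the classification of limits under polynomial mixing.

## 6. Proofs

We use two classical inequalities. If $\xi_1,\dots,\xi_r$ are complex variables bounded by 1 that depend on time intervals at mutual distance at least $d$, then (Volkonskii and Rozanov, 1959)

$$\Big|E\prod_i\xi_i-\prod_iE\xi_i\Big|\le16\,r\,a(d).\tag{8}$$

For finitely many events $C_i$, not all null (Chung and Erdős, 1952),

$$P\Big(\bigcup_iC_i\Big)\ge\Big(\sum_iP(C_i)\Big)^2\Big/\sum_{i,j}P(C_i\cap C_j).\tag{9}$$

Note also that $P(|Y|>Q(Y,v))\le1/v$, and that $P(|Y|\ge Q(Y,v))\ge1/v$ if $Q(Y,v)>1$.

Constants $C$ may change from line to line. The symbol $\eta$ denotes any quantity that is $O(N^{-r})$ for every $r$, uniformly in the other variables.

The first lemma adapts the stopping time arguments of Ottaviani and of Hoffmann-Jørgensen (1974).

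**Lemma 1.** *Let $(U_k)$ be stationary with $|U_k|\le h/d$, and let its mixing coefficient at lag $d$ be at most $a\le1/(8K)$. Put $V_k=U_0+\dots+U_{k-1}$. If $P(|V_k|>h)\le1/4$ for all $k\le K$, then for every integer $r\ge1$,*

$$P\Big(\max_{k\le K}|V_k|>4rh\Big)\le2^{-r}+2Ka.$$

*Proof.* Let $\tau_x$ be the first $k$ with $|V_k|>x$, let $f(x)=P(\tau_x\le K)$, and write $k'=\min(k+d-1,K)$. The event $\{\tau_x=k\}$ and the increments of $V$ between times $k'$ and $K$ are separated by lag $d$.

If $\tau_{3h}=k$ and $|V_K-V_{k'}|\le h$, then $|V_K|>h$. Summing over $k$ gives $\frac34f(3h)-Ka\le\frac14$, so $f(3h)\le\frac12$.

If $\tau_x=k$, then $|V_j|\le x+h$ for all $j\le k'$. Hence $f(x+4h)\le f(x)f(3h)+Ka$, and iteration gives the claim. ∎

We next split the sequence into clusters, as in runs declustering of extremes. For large $N$ write

$$g=g_N,\qquad L=3g^2,\qquad m=m_N=Lg,\qquad y=u(g^4),\qquad z=c(N)+3my.$$

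The first four quantities are $N^{o(1)}$. Call the cell $I_k=((k-1)g,kg]$ *good* if $|X_j|\le y$ for all $j\in I_k$, and *bad* otherwise. A cell is bad with probability $p\le g^{-3}$.

Call $k$ a *cut* if $I_{k-g+1},\dots,I_{k+g}$ are all good. This has probability at least $1/2$. Applying (8) to $g$ integers spaced $3g$ apart, we get

$$P(\text{$L$ given consecutive integers contain no cut})\le2^{-g}+16g\,a(g)=\eta.\tag{10}$$

If $k$ is a cut and the next cut $k'$ is at most $k+L$, put $\tilde U_k=T(kg,k'g)$. Otherwise put $\tilde U_k=0$. Let

$$U_k=\tilde U_k\mathbf 1(|\tilde U_k|\le z),\qquad V_k=U_0+\dots+U_{k-1}.$$

The sequence $(U_k)$ is stationary. Since $U_k$ depends only on the cells $I_{k-g+1},\dots,I_{k+L+g}$, its mixing coefficient at lag $2L$ is at most $a(g)$.

Finally, let $E_j=E_j(\ell,x)$ be the event that $|T_{\ell g}|>x$ and that the $j$ nearest cells on each side of $(0,\ell g]$ are good.

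**Lemma 2.** *For large $N$, uniformly in $\ell\ge1$, $x>0$, $1\le t\le N$ and $0\le j\le t$,*

$$P(E_g\setminus E_{2L})\le\tfrac1{20}P(E_g)+\eta,\tag{11}$$

$$P(|\tilde U_0|>x+3my)\le2L\,P(D_m>x)+\eta,\tag{12}$$

$$P\big(|T_j-V_{\lfloor j/g\rfloor}|>2m\,u(N/t)\big)\le6m\,t/N.\tag{13}$$

*Proof.* The argument for (11) resembles the induction in the Lovász local lemma. Put $p_j=P(E_j)$ and $a=a(g)$. On $E_j\setminus E_{j+1}$, the event $E_{j-1}$ occurs and one of $I_{-j}$, $I_{\ell+j+1}$ is bad. A whole cell separates each of these two cells from those that determine $E_{j-1}$. Therefore

$$p_j-p_{j+1}\le2p\,p_{j-1}+2a,\qquad j\ge1.$$

We claim that $p_{j-1}\le2p_j+2^{1-j}+8a$. This is trivial for $j=1$. If it holds for $j$, then $p\le1/8$ gives $p_j\le p_{j+1}+p_j/2+2^{-1-j}+4a$, which is the claim for $j+1$.

For $j\ge g$ we thus have $p_{j-1}\le p_{g-1}\le2p_g+\eta$. Summing over $g\le j<2L$ gives $p_g-p_{2L}\le8Lp\,p_g+\eta$. Since $8Lp\le24/g$, this proves (11).

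The event in (12) is contained in $\bigcup_{\ell\le L}E_g(\ell,x+3my)$. On $E_{2L}(\ell,x+3my)$ with $\ell\le L$, we have $|T(i,j)|>x$ for all $-m\le i\le0$ and $m\le j\le2m$. The latter event is a translate of $\{D_m>x\}$, so (12) follows from (11). In particular,

$$P(U_0\ne\tilde U_0)\le3L/N.$$

For (13), let $k=\lfloor j/g\rfloor$. Outside an event of probability $3Lt/N+\eta$, any $L$ consecutive integers in $[0,k+L]$ contain a cut, and $U_i=\tilde U_i$ for $0\le i<k$. Then $V_k=T(k_0g,k_1g)$, where $k_0$ is the first cut $\ge0$ and $k_1$ is the first cut $\ge k$. So $|T_j-V_k|$ is at most the sum of the $|X_i|$ over $(0,m]$ plus their sum over $(kg,kg+m]$. Each of these $2m$ terms exceeds $u(N/t)$ with probability at most $t/N$. ∎

The next lemma is the main estimate. Put

$$w(t,N)=\max\{b(t),\,c(N),\,u(N/t)\}.$$

**Lemma 3.** *For every $\delta>0$ there is an integer $N_*$ such that, for all integers $N\ge N_*$ and $1\le t\le N$,*

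$$P\big(|T_t|>N^{\delta}w(t,N)\big)\le N^{\delta}\,t/N,\tag{14}$$

$$P\big(|T_t|>N^{-\delta}w(t,N)\big)\ge N^{-\delta}\,t/N,\tag{15}$$

$$c(N)\le N^\delta\, b(\lceil N^{1+\delta}\rceil).\tag{16}$$

*Proof.* In (14) we may assume $t\le N^{1-\delta}$. Let $w=w(t,N)$, $K=\lfloor t/g\rfloor$ and $h=(2m+1)w+2Lz\le N^{o(1)}w$. By (13),

$$P(|V_k|>h)\le\tfrac1{100}+6mN^{-\delta}\le\tfrac14,\qquad k\le K.$$

Lemma 1 with $d=2L$ and $r=g$ gives $P(|V_K|>4gh)\le\eta$. A second use of (13) proves (14).

It suffices to prove (15), for every $\delta$, with each of the three terms of $w$ in place of $w$.

*The term $u(N/t)$.* We have the identity

$$X_1-X_{gt+1}=\sum_{i=0}^{g-1}\big\{T(it,it+t)-T(it+1,it+t+1)\big\}.$$

For $x\ge x_0:=2u(2)$ it yields

$$2g\,P\big(|T_t|\ge x/(4g)\big)\ge P(|X_1|\ge x,\ |X_{gt+1}|\le x/2)\ge\tfrac12P(|X_0|\ge x)-a(g).\tag{17}$$

Take $x=\max\{x_0,u(N/t)\}$. Then $P(|X_0|\ge x)\ge P(|X_0|\ge x_0)\,t/N$, and the bound follows.

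*The term $b(t)$.* We prove a mixing analogue of the comparison inequality of Montgomery-Smith (1993). Let $\theta=1/600$, and choose $t_0$ with $4a(\lceil t_0/2\rceil)\le\theta$. If $t<t_0$ or $b(t)=1$, then $b(t)\le b(t_0)u(N/t)$ and the previous case applies. Otherwise put $x=b(t)/13$. We show that $P(|T_t|>x)>\theta$, which is enough.

Suppose not. For $0\le j\le t/2$, let $\nu_j$ be a median of $T_j$. The variable

$$T_j-T(t,t+j)=T_t-T(j,t+j)$$

exceeds $2x$ in modulus with probability at most $2\theta$. Intersecting $\{T_j-\nu_j>2x\}$ with $\{T(t,t+j)\le\nu_j\}$, and treating the other side similarly, we get

$$P(|T_j-\nu_j|>2x)\le4\theta+4a(\lceil t/2\rceil)\le5\theta.$$

For $t/2<j\le t$, put $\nu_j=-\nu_{t-j}$ and use $T_j=T_t-T(j,t)$. Then $P(|T_j-\nu_j|>3x)\le6\theta$ for all $j\le t$.

Since $18\theta<1$, it follows that $|\nu_{2j}-2\nu_j|\le9x$ for $j\le t/2$. The maximum of $|\nu_j|$ over $j\le t$ is attained at some $j\le t/2$, so it is at most $9x$. Thus $P(|T_j|>12x)\le1/100$ for all $j\le t$. This gives $b(t)\le\max(1,12x)<b(t)$, a contradiction.

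*The term $c=c(N)$.* By the previous case, applied with $\delta/2$, we may assume $c>N^{\delta/2}b(t)$. Then $P(D_m\ge c)\ge1/N$. This implies $P(|X_0|\ge c/m)\ge1/(mN)$, so (17) settles the case $t<5m$.

Now let $t\ge5m$; the rest of the argument does not use $t\le N$. By (10), both $[0,L]$ and $[2L,3L]$ contain a cut, except with probability $\eta$. A union bound over the positions of these cuts gives an $\ell\le3L$ with

$$\pi:=P\big(E_g(\ell,c/2)\big)\ge N^{-1-o(1)}.$$

For $1\le i\le J=\lfloor t/(5m)\rfloor$, let $A_i$ and $A_i^+$ be the translates of $E_g(\ell,c/2)$ and $E_{g+1}(\ell,c/2)$ by $(5i-4)L$ cells. Removing the cells that determine $A_i^+$ from $(0,t]$ leaves two intervals. Let $C_i$ be the event that $A_i^+$ occurs and that the sums over both intervals are at most $b(t)$ in modulus.

A whole cell separates each interval from the cells that determine $A_i$. Hence (11) gives

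$$P(C_i)\ge\pi-\pi/20-2\pi/100-\eta\ge0.9\,\pi.$$

Since $C_i\subset A_i$, we also have $P(C_i)\le\pi$ and $P(C_i\cap C_j)\le\pi^2+a(g)\le2\pi^2$ for $i\ne j$. On $C_i$,

$$|T_t|>c/2-2b(t)-2(g+1)gy\ge c/4.$$

By (9),

$$P(|T_t|>c/4)\ge\tfrac14\min(1,J\pi)\ge\tfrac14\min\big(1,tN^{-1-o(1)}\big).\tag{18}$$

This completes the proof of (15). If (16) failed, then (18) with $t=\lceil N^{1+\delta}\rceil$ would give $P(|T_t|>b(t))\ge1/4$, which is impossible. ∎

**Proof of Theorem 1(a).** We also prove that

$$\ln b(t)/\ln t\to H\quad\text{for regular sequences.}\tag{19}$$

By (16), $H\ge1/\gamma$. If $b$ is bounded, then $H=0$ and $\gamma=\infty$. From now on assume $b(t)\to\infty$, and put $H_0=\max(1/2,1/\gamma)$.

*Lower bound.* Fix an integer $k\ge2$. Choose $r\le t$ with $Q(T_r,100)=b(t)$, and note that $r\to\infty$ as $t\to\infty$. Let $\varphi$ be the characteristic function of $T_r$, and let $\omega_0=1/(100\,b(kt))$. For $0\le\omega\le\omega_0$ and $j\le k$, the definition of $b$ gives $|1-Ee^{i\omega T_{jr}}|\le3/100$.

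Deleting the last $d$ terms from each stretch of length $r$ and using (8), we get

$$|Ee^{i\omega T_{jr}}-\varphi(\omega)^j|\le2kE|e^{i\omega T_d}-1|+16k\,a(d).$$

This is at most $2/100$ if first $d$ and then $t$ is large. So $|1-\varphi^j|\le1/20$ for all $j\le k$. The identity $1-\varphi^k=(1-\varphi)\sum_{j<k}\varphi^j$ now gives $|1-\varphi|\le1/k$ on $[0,\omega_0]$.

Average the real part over this interval and use $1-v^{-1}\sin v\ge\min(1,v^2)/7$. Since $P(|T_r|\ge b(t))\ge1/100$, we obtain $\omega_0^2b(t)^2/700\le1/k$. Thus $b(kt)\ge\sqrt k\,b(t)/3000$ for all large $t$. Iterating, and then letting $k\to\infty$, gives $\liminf\ln b(t)/\ln t\ge1/2$. In particular $H\ge H_0$.

*Upper bound.* Fix $\kappa>H_0$. Apply the construction before Lemma 2 with a large $N'\le N$ in place of $N$, and mark its objects by primes. We have $m'\le m$ and $z'\le(N')^\kappa$.

By (10) and (12), outside an event of probability $Cm^2/N'$, there are cuts $k,l$ with $kg'\in[0,m]$ and $lg'\in[2m,3m]$ such that $T(kg',lg')$ is a sum of at most $3m$ of the variables $U_i'$. Hence

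$$P\big(D_m>3m(N')^\kappa\big)\le Cm^2/N'.$$

After increasing $C$, this holds for all $1\le N'\le N$. By (12),

$$P\big(|U_0|>6my(N')^\kappa\big)\le Cm^3/N',\qquad1\le N'\le N.$$

Since $|U_0|\le N^\kappa$ and $2\kappa>1$, integration gives $EU_0^2\le N^{2\kappa-1+o(1)}$. Therefore, for $k\le N$,

$$\operatorname{Var}V_k\le4Lk\,EU_0^2+Ck^2z^2a(g)\le N^{2\kappa+o(1)}.$$

Take $N=\lceil t^{1+\epsilon}\rceil$, with $\epsilon$ small and $\kappa$ close to $H_0$, and let $\nu_t$ be a median of $T_t$. By (13) and Chebyshev's inequality, $T_t-\nu_t=o_P(t^\lambda)$ for every $\lambda>H_0$. So $P(|T_t-\nu_t|>Ct^\lambda)\le1/4$ for all $t\ge1$, which implies

$$|\nu_{i+j}-\nu_i-\nu_j|\le3C(i+j)^\lambda.$$

We now use the doubling argument of Hyers (1941), taking $\lambda<1$ whenever $H_0<1$. Successive terms of the sequence $2^{-k}\nu_{2^k}$ differ by $O(2^{k(\lambda-1)})$. Hence $\nu_t=\mu t+O(t^\lambda)$ along powers of 2, where $\mu=0$ if $\lambda>1$ and $\mu=\lim2^{-k}\nu_{2^k}$ if $\lambda<1$. Repeatedly removing the leading binary digit of $t$ extends this to all $t$, because the errors are bounded by a geometric series.

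If $\mu=0$, then $b(t)=O(t^\lambda)$, and so $H=H_0$. If $\mu\ne0$, then $\gamma>1$, $T_t/t\to\mu$ in probability, and $b(t)$ has exact order $t$. By (A2) and the ergodic theorem this requires $\alpha\le1$. This proves (a).

We have also proved (19), except when $H=1/\gamma>1/2$. In that case $\gamma<\alpha+1/H$, so regularity means that $\ln c(N)/\ln N\to H$. Then (19) follows from (16) and the monotonicity of $b$. ∎

We turn to the partition function. Write $t=\lfloor n^s\rfloor$, $k=\lfloor n^{1-s}\rfloor$ and $B_i=|T((i-1)t,it)|$, and let $M_n(s)=\ln\max_{i\le k}B_i/\ln n$. Then $n/4\le kt\le n$ and

$$s-1+qM_n(s)\le\hat R_n(q,s)\le qM_n(s).\tag{20}$$

Below, $R$ is defined by (5) whether or not the sequence is regular.

**Lemma 4.** *Let $s_0<1$. Almost surely, with $o(1)$ uniform in $q>0$ and $0\le s\le s_0$,*

$$\hat R_n(q,s)\le\max\{R(q,s),\,s-1+qM_n(s)\}+(1+q)o(1),\tag{21}$$

$$M_n(s)\le\max\{Hs,1/\alpha\}+o(1).\tag{22}$$

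*If the sequence is regular, then also*

$$\hat R_n(q,s)\ge R(q,s)-(1+q)o(1).\tag{23}$$

*Proof.* Fix $0<\delta<(1-s_0)/4$ and put $g=g_n$. For a level $x$, let $\pi=P(|T_t|>x)$ and $G(x)=\#\{i\le k:B_i>x\}$.

Split the indices $i$ into residue classes modulo $g+1$. Expanding the power and using (8), we see that the central moment of order $2r$ of the count in one class differs from the corresponding binomial moment by at most $C_rn^{2r}a(g)$. The binomial moment is at most $C_r(1+k\pi)^r$. Thus

$$\|G(x)-k\pi\|_{2r}\le C_r(g+1)(1+k\pi)^{1/2}.$$

Take $r$ large and apply Markov's inequality and the Borel–Cantelli lemma. Almost surely, for all large $n$,

$$|G(x)-k\pi|\le n^\delta(1+k\pi)^{1/2}\tag{24}$$

simultaneously for all integers $k\le n$ and $t\le N\le n^2$, and both levels $x=N^{\pm\delta}w(t,N)$.

*Proof of (21).* Let $N_j=2^jN_*t$ and $x_j=N_j^\delta w(t,N_j)$ for $0\le j\le J$, where $J$ is the first index with $N_J\ge n$. Then $N_j\le2N_*n$. By (14) and (24), $G(x_j)/k\le Cn^{2\delta}t/N_j$. Classifying each block by the first $j$ with $B_i\le x_j$, we get

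$$S_q(n,n^s)\le x_0^q+\sum_{j=1}^J\frac{G(x_{j-1})}k\,x_j^q+\frac{G(x_J)}k\,n^{qM_n(s)}.$$

By (4) and (A2), $x_j\le Cn^{2\delta}\bar w(N_j)$, where $\bar w(N)=\max\{t^H,N^{1/\gamma},(N/t)^{1/\alpha}\}$. The function $(t/N)\bar w(N)^q$ is a maximum of power functions of $N$. On $[t,2N_*n]$ it is therefore largest at an endpoint. There it is at most $C^{1+q}n^{R(q,s)}$, because $1/\gamma\le H$. Hence

$$S_q(n,n^s)\le(Cn^{3\delta})^{1+q}\max\{n^{R(q,s)},\,n^{s-1+qM_n(s)}\},$$

with $C$ independent of $q$ and $s$. Let $\delta\to0$ along a sequence.

*Proof of (22).* Let $v=n^{1/\alpha+\delta}$. By the Borel–Cantelli lemma, almost surely $\max_{1\le j\le n}|X_j|\le v$ for large $n$. Also $nP(|X_0|>v)\to0$. So Lemma 1 applies to $X_j\mathbf 1(|X_j|\le v)$ with $K=t$, $d=r=g$ and $h=b(t)+gv$. A truncated block sum thus exceeds $4gh$ in modulus with probability smaller than every power of $1/n$. Sum over all blocks, all $t\le n$ and all $n$, and then let $\delta\to0$.

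*Proof of (23).* Let $\max(t,N_*)\le N\le n^{1-4\delta}$ and $x=N^{-\delta}w(t,N)$. By (15), $k\pi\ge n^{3\delta}/4$, so (24) gives $G(x)\ge k\pi/2$. Thus, with or without regularity, almost surely for all large $n$ and all such $N$,

$$S_q(n,n^s)\ge\tfrac12n^{-\delta(1+q)}\,\frac tN\,w(t,N)^q,\qquad n^{M_n(s)}\ge n^{-\delta}w(t,N).\tag{25}$$

Suppose now that the sequence is regular. By (19), the choice $N=N_*t$ gives the first term of (5), up to an error $(1+q)O(\delta)$. The choice $N=\lfloor n^{1-4\delta}\rfloor$ gives the third term, and also the second if $\ln c(N)/\ln N$ converges. If instead $\gamma\ge\alpha+1/H$, then

$$\frac1\gamma\le\frac1{\alpha+1/H}=\min_{0\le s\le1}\max\Big\{Hs,\frac{1-s}\alpha\Big\},\tag{26}$$

and the second term of (5) is at most the maximum of the other two. ∎

**Proof of Theorem 1(b).** Fix $s\in(0,1)$ and $\epsilon>0$, and let $n,N\to\infty$ with $N=n^{1+\epsilon+o(1)}$. For small $\delta$, (14) gives

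$$P\Big(\max_{i\le k}B_i>N^\delta w(t,N)\Big)\le nN^{\delta-1}\to0.$$

Therefore

$$M_n(s)\le\max\Big\{Hs,\ (1+\epsilon)\frac{\ln c(N)}{\ln N},\ \frac{1+\epsilon-s}\alpha\Big\}+o_P(1).\tag{27}$$

Letting $\epsilon\to0$ gives $s-1+qM_n(s)\le R(q,s)+o_P(1)$. For a regular sequence, (21) and (23) now give convergence in probability to $R$. The almost sure lower limit equals $R$ by (23) and almost sure convergence along a subsequence.

For the converse, apply (27) to every large $N$, with $n=\lfloor N^{1/(1+\epsilon)}\rfloor$, and let $\epsilon\to0$. This shows that, for any $\kappa>\max\{Hs,(1-s)/\alpha\}$,

$$M_n(s)\ge\kappa-o_P(1)\quad\Longrightarrow\quad\liminf_{N\to\infty}\frac{\ln c(N)}{\ln N}\ge\kappa.\tag{28}$$

Suppose that $\gamma<\alpha+1/H$ and that $\hat R_n(q,s)$ converges in probability for all $q$ and $s$. By the equality in (26), there is an $s\in(0,1)$ with $\max\{Hs,(1-s)/\alpha\}<1/\gamma$. By (20), $|M_n(s)-\hat R_n(q,s)/q|\le1/q$ for every $q$, so $M_n(s)$ converges in probability.

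Take $N$ along a sequence on which $\ln c(N)/\ln N\to1/\gamma$, and use (25) with $n=\lceil N^{1/(1-4\delta)}\rceil$. Since $\delta$ is arbitrary, the limit of $M_n(s)$ is at least $1/\gamma$. By (28), $\ln c(N)/\ln N\to1/\gamma$, so the sequence is regular. ∎

**Proof of Theorem 1(c).** The upper bound follows from (21), (22) and $\gamma\ge\alpha$. The lower bound $Hsq$ follows from (25) with $N=N_*t$, since $\lfloor n^s\rfloor$ takes every positive integer value. By (20), it remains to show that $\limsup M_n(s)\ge1/\alpha$ almost surely.

For a large integer $K$, consider the products $j=it$ of integers $K^s\le t\le2K^s$ and $2\le i\le K^{1-s}$. If $n=\lceil t^{1/s}\rceil$, then $K\le n\le CK$ and $\lfloor n^s\rfloor=t$, and $(j-t,j]$ is one of the blocks of $S_q(n,n^s)$.

An integer $j\le2K$ has at most $K^{o(1)}$ divisors (Hardy and Wright, 1979, Theorem 315). So there are $K^{1-o(1)}$ distinct products. Select $J=K^{1-o(1)}$ of them at mutual distance greater than $g_K+1$, and for each selected $j$ fix one corresponding $t=t_j$.

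Let $0<\kappa<1/\alpha$, $x=K^\kappa$ and $\pi=P(|X_0|>3x)$, so that $J\pi\to\infty$. Define

$$C_{j,t}=\big\{\max(|X_j|,|X_{j+1}|)>3x,\ |T(j-t,j)|>x\big\}.$$

Since $T(1-t,1)-T(-t,0)=X_1-X_{1-t}$,

$$\{|X_1|>3x,\ |X_{1-t}|\le x\}\subset C_{0,t}\cup C_{1,t}.$$

For large $K$, stationarity and (A1) give $\pi/3\le P(C_{j,t_j})\le2\pi$. For two distinct selected indices, the intersection of the events has probability at most $4\pi^2+a(g_K)\le5\pi^2$. By (9), the union $F_K$ of the selected events has probability at least $1/50$ for large $K$.

The event $F_K$ depends only on the $X_l$ with $l>K^s$. So $\{F_K\text{ infinitely often}\}$ is a tail event of positive probability. A strongly mixing sequence has a trivial tail $\sigma$-algebra, so this probability is 1. Thus $\limsup M_n(s)\ge\kappa$ almost surely, and we let $\kappa\uparrow1/\alpha$. ∎

**Proof of Theorem 2.** Under (i) the sequence is regular and $\gamma=\alpha$. Neither exception in Theorem 1(a) can then occur, so $H=1/\min(\alpha,2)$ and $R=R_\alpha$. Lemma 4 gives (ii), and (ii) clearly implies (iii).

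By Theorem 1(a) we always have $H\le1/\min(\alpha,2)$. So any pair as in (iii) satisfies

$$R_\alpha(q,s)=s+q/\alpha-1>Hsq.$$

Hence (iii) implies (iv), by (6).

Assume (iv), and choose $q'\in(0,q)$ with $s+q'/\alpha-1>Hsq'$. By (6), $\limsup\hat R_n(q',s)=s+q'/\alpha-1$ almost surely. Since

$$\hat R_n(q,s)\le\hat R_n(q',s)+(q-q')M_n(s),$$

we get $M_n(s)\ge1/\alpha-o_P(1)$. Also $1/\alpha>\max\{Hs,(1-s)/\alpha\}$. Now (28) and $\gamma\ge\alpha$ give (i). ∎

**Proof of Theorem 3.** We verify condition (i) of Theorem 2. Let $0<\kappa<1/\alpha$, $x=N^\kappa$ and $A=\{|X_0|>x\}$, so that $P(A)=N^{-\kappa\alpha+o(1)}$. With $g=g_N$ and $m=m_N$, put $v=u(m^2)=N^{o(1)}$ and $\Sigma=\sum_{|j|\le g}X_j$. By (3), conditionally on $A$ and with probability tending to 1,

$$|X_j|\le v\qquad\text{for all }g\le|j|\le3m.$$

It suffices to show that $P(|\Sigma|\ge x/g^2\mid A)$ is bounded away from 0. Indeed, a translate of $D_m$ whose middle third contains $[-g,g]$ is then at least $x/g^2-3mv$ with probability greater than $1/N$. This gives $c(N)\ge N^{\kappa-o(1)}$.

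(a) The probability that $X_j<-x/(4g)$ for some $|j|\le g$ is $o(P(A))$. On the rest of $A$ we have $\Sigma\ge x/2$.

(b) Since $\xi_0=X_0-\phi X_{-1}$, we have $P(|\xi_0|>r)\le r^{-\alpha+o(1)}$. So the probability that two of the $\xi_j$, $|j|\le g$, exceed $x/g^3$ in modulus is $o(P(A))$. Moreover,

$$X_0=\sum_{i=0}^g\phi^i\xi_{-i}+\phi^{g+1}X_{-g-1},\qquad(1-\phi)\Sigma=\sum_{|j|\le g}\xi_j+\phi(X_{-g-1}-X_g).$$

With conditional probability tending to 1, the first identity shows that one of these $|\xi_j|$ exceeds $x/(2g)$, while the others are at most $x/g^3$. The second then gives $2|\Sigma|\ge x/(2g)-2x/g^2-2v\ge2x/g^2$.

(c) Reversing $\varepsilon_0$ preserves the law of the sequence and the event $A$. At least one of the two resulting values of $|\Sigma|$ is at least $|X_0|$. Hence $P(|\Sigma|\ge x\mid A)\ge1/2$. ∎

**Proof of Theorem 4.** Conditioning on the signs shows that the mixing coefficients of $(\varepsilon_jX_j)$ are at most $a(k)$. Its marginal law is symmetric and has the same absolute tail as $X_0$. So (A1) and (A2) hold, and Theorem 3(c) gives (7).

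For fixed $K\ge3$, the slope $\hat\tau_{K,n}(q)$ is a fixed linear combination of the values $\hat R_n(q,i/K)$. It therefore converges to the same combination of the values $R_\alpha(q,i/K)$. This is a ratio of Riemann sums, and it tends to the stated integral as $K\to\infty$. ∎
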